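# When can a farthingale replace an optimal superfarthingale?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe's optimal superfarthingale over an SCT₃ space rejects every sequence of forecasts and outcomes that is not game-random. We determine when c.e. farthingales, with arbitrary finite initial capital, can do the same work. Suppose that the space has two computable points, and let $A$ be an oracle. Farthingales suffice for all $A$-computable constant forecasts iff $A$ is low for $\Omega$, for all $A$-computable forecasting systems iff $A$ is $K$-trivial, and for all $A$-computable sequences iff $A$ does not compute the halting problem. For a constant Bernoulli forecast $0<\theta<1$ we also find the size of the gap. On sequences that keep every c.e. farthingale bounded, the largest upper exponential growth rate of an optimal superfarthingale is exactly $H(\theta)(1-\dim^\theta\Omega)$.

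## 1 Introduction

A farthingale [2] is the capital process of a gambler who bets against forecasts announced one round at a time. A superfarthingale may also discard money. Vovk and Shen [14] constructed an optimal c.e. superfarthingale for binary outcomes, and Miyabe [8, Theorem 5] extended the result to every SCT₃ space. In Miyabe's convergence theorem, on the other hand, the real probabilities are described by c.e. *farthingales*. We ask how far the optimal superfarthingale can be replaced by objects of this second kind.

For the fair coin the answer is classical. No c.e. martingale is optimal, but by Schnorr's theorem a single c.e. martingale is unbounded wherever an optimal supermartingale is [12; 3, Section 6.3]. So the question concerns unboundedness. Call a sequence of forecasts and outcomes *elusive* if some c.e. superfarthingale is unbounded on it while every c.e. farthingale is bounded. As in Schnorr's theorem, the initial capital may be any finite c.e. real.

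We find the exact computational power needed to produce an elusive sequence. Over an SCT₃ space with two computable points there are three different answers.

| The oracle $A$ computes | An elusive sequence can arise iff | Result |
|---|---|---|
| a forecast repeated in every round | $A$ is not low for $\Omega$ | Theorem 1 |
| a forecasting system | $A$ is not $K$-trivial | Theorem 3 |
| the forecasts and the outcomes | $A\ge_T\emptyset'$ | Theorem 4 |

The "only if" parts hold over every SCT₃ space. Almost every oracle is low for $\Omega$, but only countably many are $K$-trivial. Thus Schnorr's theorem survives for almost every Bernoulli parameter, while almost every oracle computes a forecasting system for which it fails. That system needs only the forecasts $1/2$ and $1/3$.

Theorem 2 measures the failure for a Bernoulli parameter $0<\theta<1$. It gives matching upper and lower bounds in terms of the effective dimension of $\Omega$ relative to $\theta$.

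The closest earlier work is the following. Prequential and on-line randomness are characterized by supermartingales in [1, 14]. Muchnik [9] showed that a different restriction, betting only on even or only on odd bits, weakens c.e. supermartingales. Downey, Hirschfeldt, Miller and Nies [4] connected lowness for $\Omega$ with relativized halting probabilities that are c.e. reals, and Theorem 1 is a counterpart for betting. Both of its directions adapt ideas of Kučera and Slaman [7]. Theorem 3 uses Nies's characterizations of $K$-triviality [10], and it applies Kučera's tail lemma in the manner of Kjos-Hanssen [5].

Section 3 treats constant forecasts and the growth rate. Section 4 treats forecasting systems, and Section 5 individual sequences.

## 2 Preliminaries

Logarithms are to base 2, $\lambda$ is the uniform measure, and $0\cdot\infty=0$. For a sequence $x$ we write $x^n=x_1\dots x_n$. A real used as an oracle stands for its binary expansion.

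### 2.1 Algorithmic randomness

We refer to [3]. "Random" means Martin-Löf random, and $K$ is prefix-free complexity. Fix Chaitin's $\Omega$ and a computable sequence of rationals $0=\Omega_0<\Omega_1<\cdots$ converging to it. An oracle $A$ is *low for $\Omega$* if $\Omega$ is $A$-random [11]. It is *$K$-trivial* if $K(A{\restriction}n)\le K(n)+O(1)$. Put
$$\dim^A\Omega=\liminf_m K^A(\Omega{\restriction}m)/m .$$
We use four known facts.

- **(F1)** A sequence $Z$ is $A$-random iff $m-K^A(Z{\restriction}m)$ is bounded above. Every summable $w:\mathbb N\to[0,\infty)$ that is lower semicomputable in $A$ satisfies $w(e)=O(2^{-K^A(e)})$ [3].
- **(F2)** $\Omega\equiv_T\emptyset'$. For each c.e. real $\alpha$ there are a constant $c$ and a partial computable map sending each $\Omega{\restriction}m$ to a rational $a$ with $\alpha-2^{c-m}<a<\alpha$. This is the Solovay completeness of $\Omega$ [3, Chapter 9].
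- **(F3)** $A$ is $K$-trivial iff $K\le K^A+O(1)$ iff every random sequence is $A$-random [10].
- **(F4)** A $\Pi^0_1$ class of positive measure contains a tail of every random sequence [6].

### 2.2 Computable topology

Throughout, $X$ is an SCT₃ space with base sets $\nu(w)$. We call $X$ *nontrivial* if it has two distinct computable points.

By [15, Theorem 4.1(5)], SCT₃ is equivalent to the following property. Each $\nu(w)$ is, uniformly, a c.e. union of base sets $\nu(u)$, and for each of these one can compute a function $X\to[0,1]$ that is $1$ on $\nu(u)$ and $0$ outside $\nu(w)$. Weighted sums then give uniformly computable $\gamma_w:X\to[0,1]$ with $\nu(w)=\{\gamma_w>0\}$.

Let $\mathcal M$ be the space of Borel probability measures on $X$. Its subbase consists of the sets $\{p:p(G)>q\}$, with $G$ a finite union of base sets and $q$ rational. Let $Z$ be a finite or countable product of copies of $X$ and $\mathcal M$. A point of $Z$ is *$A$-computable* if $A$ enumerates its basic neighbourhoods. A function $f:Z\to[0,\infty]$ is *c.e.* if $\{f>q\}$ is c.e. open uniformly in $q$.

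If $f(z,x)$ is c.e., then $\int f(z,x)\,dp(x)$ is c.e. in $(z,p)$. Hence the integral is computable when $f$ is computable and has a known bound.

The *elementary* functions on $Z$ are generated by $+,-,\times,\max,\min$ from rational constants, the functions $\gamma_w(x_i)$, and the integrals $\int g\,dp_i$ with $g$ elementary on $X$. They form an effective list of computable functions. Each has a known bound and depends on finitely many coordinates.

**Lemma 1.** *Every $A$-c.e. function $f:Z\to[0,\infty]$ is, uniformly, the sum of an $A$-computable sequence of non-negative elementary functions.*

*Proof.* For a finite union $G$ of base sets, let $\gamma_G$ be the maximum of the corresponding $\gamma_w$. Then $p(G)>q$ iff $\int\min(1,k\gamma_G)\,dp>q$ for some $k$. So $\{f>q\}$ is an $A$-effective union of sets $\{g>0\}$ with $g\ge0$ elementary. The function $f$ is the supremum of $0$ and the resulting functions $\min(q,kg)$. Take running maxima and then successive differences. ∎

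### 2.3 Game-theoretic probability

A *history* is an element $\sigma$ of $(\mathcal M\times X)^*$. Its number of rounds is $|\sigma|$, and $\Lambda$ is the empty history. For $\pi\in(\mathcal M\times X)^\omega$, the history $\pi^n$ consists of the first $n$ rounds.

A *superfarthingale* is a function $V$ from histories to $[0,\infty]$ such that $V(\Lambda)<\infty$ and
$$\int V(\sigma,p,x)\,dp(x)\le V(\sigma)\qquad\text{for all }\sigma,p .$$
It is a *farthingale* if equality always holds. It is *c.e.* if it is c.e. in the forecasts and outcomes jointly, uniformly in the number of rounds. It *succeeds* on $\pi$ if $\sup_nV(\pi^n)=\infty$. A c.e. superfarthingale is *optimal* if it dominates every other one up to a constant factor. A sequence is *game-random* if no c.e. superfarthingale succeeds on it.

**Definition 1.** A sequence is *elusive* if it is not game-random and no c.e. farthingale succeeds on it.

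A *forecasting system* is a total continuous map $\varphi:X^*\to\mathcal M$. It induces a measure $P_\varphi$ on $X^\omega$. Its *plays* are the sequences
$$\varphi[x]=(\varphi(\Lambda),x_1,\varphi(x_1),x_2,\dots).$$
We regard $p\in\mathcal M$ as a constant forecasting system.

If $V(\Lambda)\le1$, let $f_V(\varphi,x)$ be the number of $k\ge1$ with $\sup_nV(\varphi[x]^n)>2^k$. This number is infinite iff $V$ succeeds on $\varphi[x]$. Ville's inequality gives
$$\int f_V(\varphi,x)\,dP_\varphi(x)\le1. \tag{1}$$

Over $\{0,1\}$ we identify a forecast with the probability of $1$. Let $\mathbb T$ be the set of binary histories whose forecasts all lie in $\{1/2,1/3\}$. (Super)farthingales on $\mathbb T$ are defined using only these two forecasts. If $X$ has distinct computable points $a_0,a_1$, we identify the bit $b$ with $a_b$ and the forecast $\theta$ with $(1-\theta)\delta_{a_0}+\theta\delta_{a_1}$.

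**Lemma 2.** *Every c.e. (super)farthingale on $\mathbb T$ extends to one over $\{0,1\}$. Every c.e. (super)farthingale over $\{0,1\}$ extends to one over any nontrivial $X$. Both extensions preserve computability. Every $A$-computable binary forecasting system extends to one over any nontrivial $X$.*

*Proof.* For $q\in[0,1]$ put $\ell_{1/2}(q)=\min(1,\max(0,6q-2))$ and $\ell_{1/3}=1-\ell_{1/2}$. For $p\in\{1/2,1/3\}$ and bits $b,x$, put
$$J(p,b\mid q,x)=\ell_p(q)\bigl(\kappa\mathbf 1_{b=x}+p(b)-\kappa q(b)\bigr),\qquad \kappa=\Bigl(\max_{b'}\frac{q(b')}{p(b')}\Bigr)^{-1}.$$
The function $J$ is computable and non-negative. Its mean over $x\sim q$ is $\ell_p(q)p(b)$. For $q\in\{1/2,1/3\}$ it is the indicator of $(p,b)=(q,x)$. Hence the first extension of $W$ is given at $(q_1,x_1,\dots,q_n,x_n)$ by
$$\sum_{(p_i,b_i)_{i\le n}}W(p_1,b_1,\dots,p_n,b_n)\prod_iJ(p_i,b_i\mid q_i,x_i).$$

Some $\gamma_w$ vanishes at exactly one of $a_0,a_1$. So there is a computable $g_1:X\to[0,1]$ with $g_1(a_b)=b$. Put $g_0=1-g_1$. The second extension is
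$$\sum_{b\in\{0,1\}^n}W\Bigl(\int g_1\,dp_1,b_1,\dots,\int g_1\,dp_n,b_n\Bigr)\prod_ig_{b_i}(x_i).$$
A forecasting system $\varphi$ is extended by $\sum_b\varphi(b)\prod_ig_{b_i}(x_i)$. ∎

Conversely, c.e. farthingales restrict to c.e. farthingales. So an elusive sequence constructed on $\mathbb T$ or over $\{0,1\}$ is elusive over every nontrivial $X$.

## 3 Constant forecasts

The initial capital of a farthingale is the same c.e. real for every forecast, and all of it must be used. Lemma 3 shows what the increments of $\Omega$ can pay for. Lemma 4 shows how a short description of $\Omega$ defeats any farthingale.

### 3.1 Paying with the increments of Ω

**Lemma 3.** *Let $f:\mathcal M\times X^\omega\to[0,\infty]$ be c.e., and let $\varepsilon>0$ be a rational with $\int f(p,x)\,dP_p(x)\le\varepsilon$ for all $p$. We can uniformly construct a c.e. farthingale $F$ with $F(\Lambda)=\Omega$ and a c.e. open set $O\subseteq\mathcal M\times\mathbb R$ with the following properties.*

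*For each $p$, the section $O_p$ has measure at most $2\varepsilon$. Moreover there are $b\ge0$ and a Borel function $r\ge0$ on $X^\omega$ such that*
$$[\Omega,\Omega+b)\subseteq O_p,\qquad \int r\,dP_p=b,\qquad f(p,x)\le r(x)+\liminf_nF(p[x]^n)\ \text{ for all }x .$$
*If $b=0$, then $r$ vanishes everywhere.*

*Proof.* By Lemma 1, write $f+\varepsilon=\sum_{s\ge0}d_s$ with $d_s$ elementary and $d_s\ge\varepsilon2^{-s-1}$. Put
$$h_{s,j}(p,x^j)=\int d_s(p,x^jy)\,dP_p(y),\qquad c_s(p)=h_{s,0}(p).$$
Let $G_s$ start with capital $1$ and multiply it in round $j$ by
$$h_{s,j}(p_1,x^j)\Big/\int h_{s,j}(p_1,x^{j-1}u)\,dp_j(u).$$
This is a computable farthingale. On $p[x]$ the product telescopes, so $G_s$ is eventually equal to $d_s(p,x)/c_s(p)$.

We now pay the costs $c_s$ in order. All of the following quantities are functions of $p$. Put
$$C_t=\sum_{s<t}c_s,\qquad y_0=0,\qquad y_{t+1}=\min(y_t+\Omega_{t+1}-\Omega_t,\ C_{t+1}),\qquad z_t=\Omega_t-y_t .$$
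Both $y_t$ and $z_t$ are computable in $p$ and non-decreasing in $t$. So their limits $y,z$ are c.e., and $y+z=\Omega$. The functions $w_s=\min(c_s,\max(0,y-C_s))$ are c.e. and have sum $y$. Therefore
$$F(\Lambda)=\Omega,\qquad F(\sigma)=z(p_1)+\sum_sw_s(p_1)G_s(\sigma)\quad(\sigma\ne\Lambda)$$
defines a c.e. farthingale.

Take $b=\sum_s(c_s-w_s)$ and $r=\sum_s(1-w_s/c_s)d_s$. The assertions about $r$ follow, because $\liminf_nF(p[x]^n)\ge\sum_sw_sd_s/c_s$.

Let $O_p$ be the union of the intervals $I_t=(\Omega_t,\ z_t+C_t)$. Their left endpoints are below $\Omega$, and their right endpoints converge to $\Omega+b$. Hence $[\Omega,\Omega+b)\subseteq O_p$.

The interval $I_0$ is empty. If $I_{t+1}$ is nonempty, then $y_{t+1}<C_{t+1}$, so $z_{t+1}=z_t$. In that case $I_{t+1}\setminus I_t\subseteq[z_t+C_t,\ z_t+C_{t+1})$. Thus $\lambda(O_p)\le\sum_tc_t\le2\varepsilon$. ∎

### 3.2 Extensions with short descriptions

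In this subsection $X=\{0,1\}$, $0<\theta<1$ and $P=P_\theta$. For a binary string $\tau$ we abbreviate $S(\theta[\tau])$ to $S(\tau)$. This value is finite for every superfarthingale $S$.

**Lemma 4.** *Let $S$ be a c.e. farthingale and $\sigma$ a binary string with $S(\sigma)<1$. There is a constant $c$ such that, for every large $m$, some proper extension $\tau$ of $\sigma$ satisfies*
$$S(\rho)<1\ \ (\sigma\preceq\rho\preceq\tau),\qquad |m+\log P(\tau)|\le c,\qquad K^\theta(\tau)\le K^\theta(\Omega{\restriction}m)+c .$$

*Proof.* Fix positive rationals $\beta,\kappa$ with $S(\sigma)+2\beta<1$ and $\kappa<\min(\theta,1-\theta)$. We compute $\tau$ from $\Omega{\restriction}m$ with oracle $\theta$, which gives the third assertion.

By (F2) we obtain a rational $a$ with $S(\Lambda)-\delta<a<S(\Lambda)$, where $\delta=2^{c_0-m}$ and $c_0$ is an integer constant. Put $\eta=\delta/\beta$.

Grow a finite binary tree from the empty string. Split a node $\rho$ on verifying $P(\rho)>\eta/\kappa$, or make it a leaf on verifying $P(\rho)<2\eta/\kappa$, whichever happens first. For large $m$, every leaf $\tau$ is longer than $\sigma$ and satisfies $\eta<P(\tau)<2\eta/\kappa$. This gives the second assertion for every leaf.

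The sum of $P(\tau)S(\tau)$ over the leaves is $S(\Lambda)$, because $S$ is a farthingale. So we can find rationals $M(\tau)\le S(\tau)$ with $\sum P(\tau)M(\tau)>a$. Extend $M$ to the inner nodes as a $P$-martingale. At every node $\rho$ we have $0\le P(\rho)(S(\rho)-M(\rho))<\delta$, and hence
$$M(\rho)\le S(\rho)<M(\rho)+\beta .$$

There is a path from $\sigma$ to a leaf along which $M$ never increases. A search therefore finds a leaf $\tau\succ\sigma$ with $M(\rho)<M(\sigma)+\beta$ whenever $\sigma\preceq\rho\preceq\tau$. For these $\rho$ we get $S(\rho)<S(\sigma)+2\beta<1$. ∎

We also need a superfarthingale that profits from short descriptions. Let $\mathbf m(\tau\mid p)$ be the supremum of $2^{-K^\rho(\tau)}$ over the finite oracles $\rho$ whose open dyadic interval contains the real $p$. These $\rho$ form a chain, so $\sum_\tau\mathbf m(\tau\mid p)\le1$.

Let $B_\tau$ bet everything on the outcomes $\tau$. Its value after $n$ rounds is $\prod_{j\le\min(n,|\tau|)}1/p_j(\tau_j)$ if the outcomes agree with $\tau$, and $0$ otherwise. Put $V_0(\Lambda)=1$, and $V_0=\sum_\tau\mathbf m(\tau\mid p_1)B_\tau$ on nonempty histories. Then $V_0$ is a c.e. superfarthingale, and for irrational $\theta$,
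$$V_0(\tau)\ge2^{-K^\theta(\tau)}/P(\tau). \tag{2}$$

### 3.3 Lowness for Ω

**Theorem 1.** *If $A$ is low for $\Omega$, then no $A$-computable constant forecast has an elusive play. The converse holds if $X$ is nontrivial. Over $\{0,1\}$, a forecast $\theta\in(0,1)$ has an elusive play iff $\theta$ is not low for $\Omega$.*

*Proof.* Let $A$ be low for $\Omega$ and let $p$ be $A$-computable. Suppose that a c.e. superfarthingale $V$ with $V(\Lambda)\le1$ succeeds on $p[x]$.

By (1), Lemma 3 applies to $2^{-k}f_V$ with $\varepsilon=2^{-k}$, and gives $F_k$ and $O^k$. The sets $O^{k+1}_p$ form a Martin-Löf test relative to $A$. So $\Omega\notin O^k_p$ for some $k$. For this $k$ we have $b=0$, and hence
$$\liminf_nF_k(p[x]^n)\ge2^{-k}f_V(p,x)=\infty .$$

Now let $X=\{0,1\}$ and $\theta\in(0,1)$. List all c.e. farthingales as $W_1,W_2,\dots$; the list need not be effective. Start with the empty string $\sigma_1$ and $S_0=0$.

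At step $k$, choose a rational $\varepsilon_k>0$ so that $S_k=S_{k-1}+\varepsilon_kW_k$ satisfies $S_k(\sigma_k)<1$. Let $c_k$ be the constant of Lemma 4 for $S_k$ and $\sigma_k$. Choose a large $m_k$, and let $\sigma_{k+1}$ be the extension that the lemma provides.

Let $x$ be the union of the $\sigma_k$. Then $\varepsilon_kW_k(x^n)<1$ for all $n\ge|\sigma_k|$, so no c.e. farthingale succeeds on $\theta[x]$. If $\theta$ is irrational, (2) gives
$$\log V_0(\sigma_{k+1})\ge m_k-K^\theta(\Omega{\restriction}m_k)-2c_k. \tag{3}$$

If $\theta$ is not low for $\Omega$, then it is irrational, and by (F1) we can choose $m_k$ so that the right side exceeds $k$. Then $\theta[x]$ is elusive. For a nontrivial $X$ and an oracle $A$ that is not low for $\Omega$, take $\theta=0.A$ and apply Lemma 2. ∎

### 3.4 The growth rate

Let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$.

**Theorem 2.** *Let $V$ be an optimal superfarthingale over $\{0,1\}$, and let $0<\theta<1$. Let $\mathcal B_\theta$ be the set of $x$ such that no c.e. farthingale succeeds on $\theta[x]$. Then*
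$$\max_{x\in\mathcal B_\theta}\ \limsup_n\frac{\log V(\theta[x]^n)}{n}=H(\theta)\,(1-\dim^\theta\Omega).$$

*Proof.* We may assume $V(\Lambda)\le1$. Put $d=\dim^\theta\Omega$.

We begin with the standard betting proof of the law of large numbers [13]. For rational $|t|\le1/2$, the product $\prod_{j\le n}(1+t(x_j-p_j))$ is a computable farthingale. On $\theta[x]$ its natural logarithm is at least $t\sum_{j\le n}(x_j-\theta)-t^2n$. So every $x\in\mathcal B_\theta$ has limiting frequency $\theta$, and
$$-\tfrac1n\log P(x^n)\to H(\theta). \tag{4}$$

*Lower bound.* In the construction for Theorem 1, choose $m_k\ge kc_k$ with $K^\theta(\Omega{\restriction}m_k)\le(d+1/k)m_k$. The resulting $x$ lies in $\mathcal B_\theta$. By Lemma 4 and (4), $m_k/|\sigma_{k+1}|\to H(\theta)$.

For irrational $\theta$ the bound now follows from (3), since $V$ dominates $V_0$. For rational $\theta$ we have $d=1$, and the bound holds since $V$ dominates a positive constant.

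*Upper bound.* For $n,k\ge1$, apply Lemma 3 to
$$f(p,x)=(nk)^3\,\mathbf 1\{V(p[x]^n)>2^k\},\qquad\varepsilon=(nk)^32^{-k},$$
and obtain $F_{n,k}$ and $O^{n,k}$. Let $x\in\mathcal B_\theta$. The c.e. farthingale $\sum_{n,k}(nk)^{-2}F_{n,k}$ is bounded on $\theta[x]$ by some $C$.

Suppose that $n\ge C+1$ and $V(x^n)>2^k$. Integrate the pointwise inequality of Lemma 3 over the cylinder of $x^n$. Fatou's lemma gives
$$(nk)^3P(x^n)\le b+P(x^n)F_{n,k}(x^n)\le b+C(nk)^2P(x^n).$$
Hence $b\ge P(x^n)$.

Put $m=\lceil-\log P(x^n)\rceil+1$, so that $2^{1-m}\le b$. Take the closed dyadic interval of length $2^{-m}$ immediately to the right of the one containing $\Omega$. It determines $\Omega{\restriction}m$, and it lies in $[\Omega,\Omega+b)\subseteq O^{n,k}_\theta$.

Given $n,k,m$, the oracle $\theta$ can enumerate the closed dyadic intervals of this length contained in $O^{n,k}_\theta$. There are at most $(nk)^32^{m-k+1}$ of them. Also $k\le m=O(n)$, because $V(x^n)\le1/P(x^n)$. It follows that
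$$K^\theta(\Omega{\restriction}m)\le m-k+O(\log n).$$
Taking the largest possible $k$, we get
$$\log V(x^n)\le m-K^\theta(\Omega{\restriction}m)+O(\log n).$$
This also holds when $V(x^n)\le2$, since $K^\theta(\Omega{\restriction}m)\le m+O(\log m)$. By (4), $m/n\to H(\theta)$, and the bound follows. ∎

For $\theta=\Omega$ the rate is the full entropy $H(\theta)$. If the bits of $\theta$ are the even-numbered bits of $\Omega$, then van Lambalgen's theorem [3] gives $\dim^\theta\Omega=1/2$, and the rate is $H(\theta)/2$.

## 4 Forecasting systems

A constant forecast reveals its oracle in the first round. A general forecasting system can withhold information until the capital has already been distributed. We show that this lowers the threshold to $K$-triviality.

### 4.1 Finite plans

A *plan* is a finite tuple $e=(g_1,\dots,g_n)$, where each $g_j$ has the form $\max(g,0)+q$ with $g$ elementary on $X^j$ and $q>0$ rational. The farthingale $E_e$ starts with capital $1$. In round $j\le n$ it multiplies its capital by
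$$g_j(x^j)\Big/\int g_j(x^{j-1}u)\,dp_j(u),$$
and afterwards it is constant. These farthingales are uniformly computable without an oracle.

**Lemma 5.** *Let $\varphi$ be $A$-computable, let $f:X^n\to[0,\infty]$ be $A$-c.e. and $P_\varphi$-integrable, and let $\varepsilon>0$ be rational. Uniformly in these data there are $A$-c.e. weights $w(e)\ge0$ on the plans of length $n$ such that*
$$\sum_ew(e)\le\int f\,dP_\varphi+\varepsilon,\qquad\sum_ew(e)E_e(\varphi[x])\ge f(x)\ \text{ for every }x\in X^n .$$

*Proof.* If $n=0$, give the empty plan the weight $f$.

Let $n>0$. By Lemma 1, write $f=\sum_{i\ge0}d_i$ with $d_i\ge0$ elementary. Put
$$g_i=d_i+\varepsilon2^{-i-2},\qquad f_i(y)=\int g_i(yu)\,d\varphi(y)(u)\quad(y\in X^{n-1}).$$
The induction hypothesis for $f_i$ and $\varepsilon2^{-i-2}$ gives weights $w_i$. Give the plan $(e,g_i)$ the weight $w_i(e)$, adding the weights of repeated plans.

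The total weight is at most $\sum_i(\int g_i\,dP_\varphi+\varepsilon2^{-i-2})=\int f\,dP_\varphi+\varepsilon$. At $x=yu$ the weighted capital is
$$\sum_i\sum_ew_i(e)E_e(\varphi[y])\,\frac{g_i(x)}{f_i(y)}\ \ge\ \sum_ig_i(x)\ \ge\ f(x).\qquad∎$$

### 4.2 Quiet rounds and marked rounds

We now work on $\mathbb T$. A round is *quiet* if its forecast is $1/2$, and *marked* if its forecast is $1/3$. An index of a c.e. function $S$ on $\mathbb T$ provides non-negative rational approximations $S_s\uparrow S$.

**Lemma 6.** *From an index of a c.e. farthingale $S$ on $\mathbb T$ one can compute $D:\mathbb T\to\mathbb Q$ such that $R=S-D$ is positive and has the following property. On the quiet continuations of any $\sigma\in\mathbb T$, the function $R$ is a supermartingale whose mean tends to $0$.*

*Proof.* Put $t(0)=0$. Let $t(n)>t(n-1)$ be least such that, for every $\sigma\in\mathbb T$ with $|\sigma|<n$, the mean of $S_{t(n)}$ over the quiet continuations of $\sigma$ of total length $n$ exceeds $S_{t(n-1)}(\sigma)-2^{-n}$. Such a stage exists because the corresponding mean of $S$ equals $S(\sigma)$.

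Put $D(\sigma)=S_{t(|\sigma|)}(\sigma)-2^{-|\sigma|}$. Then $R>0$, and the mean of $R$ over the same continuations is at most
$$S(\sigma)-S_{t(n-1)}(\sigma)+2^{1-n}.$$
This bound equals $R(\sigma)$ for $n=|\sigma|+1$, and it tends to $0$. ∎

We define a partial computable function $\tau(e,\rho,j)\in\{0,1\}^{2j}$, for an index $e$ of $S$, a history $\rho\in\mathbb T$ and $j\ge1$.

1. Run the procedure of Lemma 6 to obtain $D(\rho)$.
2. Wait for $s$ such that the expectation of $S_s$ after $2j$ marked rounds from $\rho$ exceeds $D(\rho)$.
3. Let $M$ be the martingale on these rounds with terminal values $S_s$. Output the leftmost string along which $M$ never increases.

If $S$ is a farthingale, the procedure halts. In that case $S-M$ is a non-negative martingale on these rounds, and its initial value is less than $R(\rho)$. Each outcome string has probability at least $9^{-j}$. Hence
$$S\le S(\rho)+9^jR(\rho)\quad\text{along }\tau(e,\rho,j). \tag{5}$$

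**Definition 2.** An *$(e,j)$-phase* consists of one or more quiet rounds, ending at some history $\rho$, followed by $2j$ marked rounds with outcomes $\tau(e,\rho,j)$.

Put $c_j=2-2^{1-j}$, so that $c_1=1$ and $c_{j+1}=c_j+2^{-j}$.

**Lemma 7.** *Let $S$ be a c.e. farthingale on $\mathbb T$ with index $e$, and let $S(\sigma)<c_j$. There are $n_0\ge1$ and a $\Pi^0_1$ class $Q$ with $\lambda(Q)>2^{-j-3}$ such that the following holds. For all $y\in Q$ and $n\ge n_0$, we have $S<c_{j+1}$ throughout the $(e,j)$-phase that starts at $\sigma$ and has quiet outcomes $y^n$.*

*Proof.* Let $\rho_n$ be the quiet continuation of $\sigma$ by $y^n$. Let $Q$ consist of the $y$ such that
$$S(\rho_n)\le c_j+2^{-j-1}\ \text{ for all }n,\qquad R(\rho_n)\le9^{-j}2^{-j-2}\ \text{ for all }n\ge n_0 .$$
This is a $\Pi^0_1$ class, since $S$ is c.e. and $D$ is computable.

By Ville's inequality, the first condition has probability at least $2^{-j-1}/(c_j+2^{-j-1})>2^{-j-2}$. By Lemma 6 and Ville's inequality, the second fails with probability less than $2^{-j-3}$ when $n_0$ is large. Finally, (5) bounds $S$ on the marked rounds by $c_j+2^{-j-1}+2^{-j-2}<c_{j+1}$. ∎

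One superfarthingale can bet on all phases. Group the marked rounds of a history, in order, into blocks of sizes $2,4,6,\dots$. Let $B_{e,j}$ hold capital $1$ until the $j$-th block begins, and let $\rho$ be the history just before that round.

If $\tau(e,\rho,j)$ is defined, then $B_{e,j}$ bets everything on these outcomes in the rounds of the block, and makes no other bets. If it is undefined, then $B_{e,j}$ is $0$ from that round on. Thus
$$V_1=\sum_{e\ge0,\ j\ge1}2^{-e-j}B_{e,j}$$
is a c.e. superfarthingale. If the $j$-th block is the marked part of an $(e,j)$-phase, then at its end
$$V_1\ge2^{-e-j}(3/2)^{2j}=2^{-e}(9/8)^j. \tag{6}$$

### 4.3 K-triviality

**Theorem 3.** *If $A$ is $K$-trivial, then no $A$-computable forecasting system has an elusive play. The converse holds if $X$ is nontrivial. Over $\{0,1\}$, the converse needs only the forecasts $1/2$ and $1/3$.*

*Proof.* Let $A$ be $K$-trivial and let $\varphi$ be $A$-computable. Let $V$ be a c.e. superfarthingale with $V(\Lambda)\le1$.

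By Lemma 1, write $f_V(\varphi,\cdot)=\sum_sd_s$, where each $d_s$ depends on finitely many outcomes. Apply Lemma 5 to each $d_s$ with $\varepsilon=2^{-s}$, and add the weights. By (1), the resulting $A$-c.e. weights $w$ are summable. Each $E_e$ is constant once its plan has ended, so
$$\liminf_n\sum_ew(e)E_e(\varphi[x]^n)\ge f_V(\varphi,x)\quad\text{for every }x .$$
By (F1) and (F3), $w(e)=O(2^{-K(e)})$. Hence the c.e. farthingale $\sum_e2^{-K(e)}E_e$ succeeds on every play of $\varphi$ on which $V$ succeeds.

Now suppose that $A$ is not $K$-trivial. By Lemma 2 it is enough to work on $\mathbb T$. By (F3), some random $Z$ is not $A$-random.

Let $(G_j)$ be a universal Martin-Löf test relative to $A$ with $\lambda(G_j)\le2^{-j-3}$. Let $G_{j,n}$ be the union of the cylinders of length at most $n$ enumerated into $G_j$ by stage $n$.

The system $\varphi$ runs through periods $j=1,2,\dots$. In period $j$ it forecasts $1/2$ until the outcomes $y^n$ of that period, with $n\ge1$, determine a cylinder inside $G_{j,n}$. It then forecasts $1/3$ for $2j$ rounds and starts the next period. This system is total and $A$-computable.

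Suppose that period $j$ starts at $\sigma$, and that $S(\sigma)<c_j$ for a c.e. farthingale $S$ with index $e$. Take $Q$ and $n_0$ from Lemma 7. The set $G_{j,n_0}$ is clopen, so $Q\setminus G_{j,n_0}$ is a $\Pi^0_1$ class of positive measure. By (F4) it contains a tail $y$ of $Z$.

This tail is not $A$-random, so $y\in G_j$. Hence the quiet rounds along $y$ come to an end, and they do so after more than $n_0$ rounds. Therefore period $j$ can be completed as an $(e,j)$-phase on which $S<c_{j+1}$.

List all c.e. farthingales on $\mathbb T$ as $W_1,W_2,\dots$. Start with $S=0$, $\sigma=\Lambda$ and $j=1$. At step $k$, add to $S$ a positive rational multiple $\varepsilon_kW_k$ that preserves $S(\sigma)<c_j$, and let $e$ be an index of the new $S$. Append periods as above, updating $\sigma$ and $j$, until an $(e,j)$-phase with $2^{-e}(9/8)^j>k$ has been appended.

The result is a play of $\varphi$. From step $k$ onwards $\varepsilon_kW_k<2$ along it, and by (6) $V_1$ succeeds on it. So it is elusive. ∎

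**Corollary 1.** *Let $X$ be nontrivial. For every c.e. farthingale $F$, some computable farthingale succeeds on a sequence on which $F$ does not.*

*Proof.* Restrict $F$ to $\mathbb T$, scale it so that $F(\Lambda)<1$, and let $e$ be its index. Then $\tau(e,\cdot,\cdot)$ is total, so $B=\sum_j2^{-j}B_{e,j}$ is a computable farthingale. By Lemma 7 we can concatenate $(e,j)$-phases for $j=1,2,\dots$ while keeping $F<2$. After the $j$-th phase, $B\ge(9/8)^j$. Extend $B$ by Lemma 2. ∎

## 5 Individual sequences

The forecasts in Theorem 3 may carry very little information. We now show that the forecasts and outcomes of an elusive sequence together always compute the halting problem, and that this bound is attained.

### 5.1 Monotone approximation

**Lemma 8.** *Let $V$ be a c.e. superfarthingale with $V(\Lambda)\le1$. There are uniformly computable farthingales $F_s$ with $F_s(\Lambda)=2$ and uniformly computable functions $0\le U_s\le F_s$ with the following properties. The sequence $U_s$ is non-decreasing in $s$, and $\sup_{s,n}U_s(\pi^n)=\infty$ whenever $V$ succeeds on $\pi$.*

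*Proof.* As in [8], we first make the defining inequality strict. Put $V'(\sigma)=V(\sigma)+2^{-|\sigma|}$. By Lemma 1, take $V_s\uparrow V'$ with $V_0=0$ and $V_s$ elementary on the histories of each length. Given $\sigma$ and $p$, write $Ig$ for $\int g(\sigma,p,x)\,dp(x)$.

Put $U_0=0$ and $U_{s+1}(\Lambda)=V_{s+1}(\Lambda)$. Define
$$U_{s+1}(\sigma,p,x)=(1-t)\,U_s(\sigma,p,x)+t\,V_{s+1}(\sigma,p,x),\qquad t=\min\Bigl(1,\ \frac{U_{s+1}(\sigma)-IU_s}{IV_{s+1}-IU_s+2^{-s}}\Bigr).$$
Induction on $s$, and then on $|\sigma|$, gives
$$0\le t\le1,\qquad U_s\le U_{s+1}\le V_{s+1},\qquad IU_{s+1}\le U_{s+1}(\sigma).$$
In particular the denominator is at least $2^{-s}$, and the $U_s$ are uniformly computable.

Suppose that $U_s(\sigma)\to V'(\sigma)<\infty$. Since $IV'<V'(\sigma)$, we have $t=1$ for all large $s$. Hence $U_s(\sigma,p,x)\to V'(\sigma,p,x)$. So $U_s(\pi^n)\to V'(\pi^n)$ for all $n$, up to and including the first $n$ with $V'(\pi^n)=\infty$ if there is one. This proves the assertion about success.

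Finally put $F_s(\Lambda)=2$ and
$$F_s(\sigma,p,x)=F_s(\sigma)+U_s(\sigma,p,x)-IU_s .$$
Induction on $|\sigma|$ gives $F_s\ge U_s$, so $F_s$ is a farthingale. ∎

### 5.2 The halting problem

**Theorem 4.** *If $A$ computes an elusive sequence, then $A\ge_T\emptyset'$. If $X$ is nontrivial, then $\emptyset'$ computes an elusive sequence.*

*Proof.* Let $\pi$ be elusive and $A$-computable. Apply Lemma 8 to a c.e. superfarthingale that succeeds on $\pi$. Then
$$F=\sum_s(\Omega_{s+1}-\Omega_s)F_s$$
is a c.e. farthingale, so it is bounded on $\pi$ by some integer $C$. By monotonicity, $F\ge(\Omega-\Omega_s)U_s$ for every $s$.

Given $k$, the oracle $A$ can find $s$ and $n$ with $U_s(\pi^n)>2^kC$. Then $\Omega-\Omega_s<2^{-k}$. So $A$ computes $\Omega$, and hence $\emptyset'$.

For the second assertion we make the last construction in the proof of Theorem 3 effective in $\emptyset'$. The lengths of the quiet parts are now unconstrained.

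Let $W_k$ be the $k$-th c.e. function on $\mathbb T$, truncated at $3^{|\sigma|}$ at each history $\sigma$. These functions are uniformly $\emptyset'$-computable. They include every c.e. farthingale on $\mathbb T$ with initial capital at most $1$.

At step $k$, use $\emptyset'$ to find $\varepsilon_k$ and add $\varepsilon_kW_k$ to $S$ as before. To append a phase, run two searches in parallel, with $e$ an index of the current $S$.

1. Search for an $(e,j)$-phase from $\sigma$ on which $S<c_{j+1}$.
2. Search for a violation of the farthingale equation by one of the current summands of $S$.

Both conditions are c.e. in $\emptyset'$, and by Lemma 7 at least one search ends. If the first search ends first, append the phase. Otherwise delete the offending summand, update $e$, and search again. Deletion preserves $S(\sigma)<c_j$.

Only finitely many deletions occur during step $k$. So $e$ stabilizes, and eventually a phase with $2^{-e}(9/8)^j>k$ is appended. This ends the step.

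No farthingale is ever deleted, so every c.e. farthingale is bounded on the resulting $\emptyset'$-computable sequence. By (6), $V_1$ succeeds on it. Lemma 2 transfers the example to $X$. ∎

Between constant forecasts and forecasting systems lie the $A$-computable sequences of forecasts that do not depend on the outcomes. Over a nontrivial space, Theorems 1 and 3 show that such a sequence can have an elusive play if $A$ is not low for $\Omega$, and cannot if $A$ is $K$-trivial. We do not know the exact threshold for this class.
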